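# Crowdsourcing Teams of Unknown Experts using Bounded Multi-Armed Bandits with Complementary Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex crowdsourced projects need teams. A designer's hour is worth little until a programmer implements the design, so the value of one expert depends on the work bought from the others. The bounded multi-armed bandit model of Tran-Thanh, Stein, Rogers and Jennings assumes that task utilities add up, and its authors leave interacting tasks open. We study the case in which the total utility is an *unknown* supermodular function of the numbers of tasks given to $N$ workers. The employer observes bounded, noisy marginal gains, has a budget $B$, and can neither undo a task nor restart the project. Under a discrete concavity condition, we give a deterministic algorithm with regret $\tilde O(\sqrt{NB})$ against the exact optimum. Up to logarithmic factors, this is the worst-case regret for independent workers. The condition holds for all $L^\natural$-concave utilities and, with a known slack constant, for standard smooth models of complementary production. For an arbitrary nondecreasing, concave, supermodular utility, we prove a bound of $\tilde O(\sqrt{NB}+h^{1/3}(NB)^{2/3})$, where $h\le1$ measures the size of a task. The first bound extends to interchangeable candidates within known roles, provided that task successes are observed. Dropping either concavity or supermodularity allows linear regret.

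**Keywords:** Crowdsourcing, multi-armed bandits, budget limitation, complementarity, supermodularity

## 1. Introduction

Online labour markets let an organisation staff a project with experts it has never met. Tran-Thanh et al. [19] modelled this *expert crowdsourcing* problem as a bounded multi-armed bandit (MAB). Each worker has a known cost, a known task limit and an unknown mean quality. Their algorithm has regret $O(B^{2/3})$ for a budget $B$. They close by observing that real tasks may overlap or complement one another, which their additive model cannot express.

Complementarity raises three difficulties. Consider three workers of unit cost, and suppose that $x_i$ tasks from worker $i$ yield a total utility of

$$\min(x_1,x_2)+x_3/4 .$$

First, marginal values mislead. An employer who knows this function, and always buys the most valuable next task, hires only worker 3 and earns about half of the optimum.

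Second, past observations expire. When workers 1 and 2 alternate, the mean reward of worker 2 jumps between 0 and 1 at every step. A worker who has looked useless for a long time may suddenly become essential.

Third, the project runs once. The utility is an unknown function on an exponentially large set, no point of which can be visited twice, and every experiment stays in the final allocation.

We show that, under a concavity condition, these difficulties cost only logarithmic factors in the worst case. Our algorithm never estimates the utility and never searches over teams. It keeps one price for money and one clock per worker. A clock speeds up when its worker earns more than the price, and slows down when the worker earns sufficiently less.

The analysis has two parts. If some team is still clearly profitable, the clocks generate enough work to either exhaust that team's opportunity or hit a spending cap. Meanwhile, no worker can lose much before its clock slows down.

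Our contributions are as follows. All of them assume rewards in $[0,1]$, and $\tilde O$ hides logarithmic factors.

- For supermodular utilities that are discretely concave up to a known slack $\kappa$, we prove regret $\tilde O(\sqrt{(1+\kappa)NB})$, with heterogeneous costs and task limits (Theorem 1).
- For all nondecreasing, concave, supermodular utilities, we prove regret $\tilde O(\sqrt{NB}+h^{1/3}(NB)^{2/3})$, where $h$ is the average task size (Theorem 2). This is $\tilde O(\sqrt{NB})$ when $h\le(NB)^{-1/2}$.
- We extend Theorem 1 to projects in which known roles complement each other, candidates within a role are substitutes, and task successes are observed (Theorem 8).
- We show that $\sqrt{NB}$ cannot be improved, and that neither concavity nor supermodularity suffices alone (Proposition 9).

Section 2 reviews related work, and Section 3 defines the model. Section 4 presents the algorithm, Section 5 analyses it, and Section 6 concludes.

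## 2. Related Work

### 2.1. Crowdsourcing

The bounded MAB of [19] is a special case of bandits with knapsacks, which Badanidiyuru et al. [4] also apply to crowdsourcing markets. Agrawal and Devanur [1] allow a concave objective. However, they assume that the objective is known and that each arm has a fixed outcome distribution. In our setting, the way in which the workers' contributions combine is itself unknown.

### 2.2. Multi-Armed Bandits

The closest results concern *rotting* bandits, in which the mean of an arm falls with its own number of pulls [9, 10]. Seznec et al. [15, 16] proved regret $\tilde O(\sqrt{NB})$ for them, with unit costs. This is the separable case of our model, in which arms do not interact. Their indices treat past averages as upper estimates of current means, which fails when one arm can raise another. Like them, we charge regret to the last pulls of each over-pulled arm.

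Rising bandits [11] and graph-triggered bandits [8] let the mean of an arm depend on a single counter, with means that only rise or only fall. Here, a mean falls with the arm's own pulls and rises with those of the others. Bounds for non-stationary bandits [5] need sublinear variation of the means, which fails in the example above.

Learning from noisy marginal gains has been studied for submodular objectives [7] and for their sums with supermodular ones [13]. Those results use kernel assumptions and compete with a fraction of the optimum. Oki and Sakaue [14] compete with the exact optimum of an unknown gross substitutes function, but their learner chooses a fresh allocation in every round.

We also use some classical ideas. Lemma 3 is the lattice form of Shapley's observation that marginal contributions lie in the core of a convex game [17]. Our clock update has the multiplicative form of the Prod algorithm [6], with a variance bonus in the spirit of EXP3.P [3].

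## 3. Model Description

### 3.1. Bounded Multi-Armed Bandits with Complementary Arms

There are $N\ge2$ arms and a budget $B\ge N$. Arm $i$ can be pulled at most $L_i$ times. The *state* $x\in\prod_i\{0,\dots,L_i\}$ records the pulls made so far. The $n$-th pull of arm $i$ has a known cost $c_i(n)$, nondecreasing in $n$. We write $C(x)$ for the total cost of $x$, which may never exceed $B$.

The utility $f$ is an unknown function of the state, with $f(0)=0$. Pulling arm $i$ in state $x$ yields a reward $X\in[0,1]$ whose mean, given the past, is $f(x+e_i)-f(x)$. Each arm has a known *size* $s_i\in(0,1]$ such that

$$0\le f(x+e_i)-f(x)\le s_i\le c_i(n)\qquad\text{for all }x,n. \tag{1}$$

The last inequality fixes the unit of money. The basic case is $s_i=1$, and small sizes describe finely divisible work. Let $h=\frac1N\sum_i s_i$. Arm $i$ cannot be pulled more than $B/s_i$ times, so we may assume that $\sum_i s_iL_i\le NB$.

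The regret of an algorithm with final state $x$ is

$$\max_{y:\,C(y)\le B}f(y)-\mathbb E f(x).$$

By (1), it is at most $B$. Throughout, we put

$$P=\lceil NB/\min_i s_i\rceil,\qquad \ell=\lceil10\ln P\rceil .$$

In particular, $\sum_iL_i\le P$.

We assume that the arms are complements.

**(A1)** The gain $f(x+e_i)-f(x)$ is nondecreasing in $x_j$ for every $j\ne i$. Equivalently [18], $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

We also assume one of two forms of concavity.

**(A2)** There is a known $\kappa\ge0$ with the following property. For states $x\le x+v$, let $\chi_k$ be the indicator vector of $\{i:v_i\ge k\}$. Then

$$f(x+v)-f(x)\le\sum_{k\ge1}\big[f(x+\chi_k)-f(x)\big]+\kappa\sum_i\frac{s_iv_i}{x_i+1}. \tag{2}$$

**(A2′)** The function $f$ extends to a nondecreasing concave function on $\prod_i[0,L_i]$.

Condition (A2) splits further work into shifts $\chi_1,\chi_2,\dots$, in each of which a worker does at most one task. For $\kappa=0$, it says that valuing every shift as if it came first does not underestimate the total.

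### 3.2. Expert Crowdsourcing

Arms are workers and pulls are tasks. Subject to the scaling (1), the following utilities satisfy (A1) and (A2).

*Independent workers.* Sums $\sum_if_i(x_i)$ of concave functions have $\kappa=0$. Linear $f_i$ give the model of [19].

*Teams that work in step.* Every $L^\natural$-concave function has $\kappa=0$. Such a function is supermodular, and its piecewise linear Lovász extension is concave [12, Chapter 7]. The first sum in (2) is the derivative of this extension at $x$ in direction $v$. Examples are $\psi(\min_{i\in S}x_i)$ for nondecreasing concave $\psi$, and concave functions of $x_i-x_j$.

*Smooth production.* Let $f$ be continuous, concave and supermodular on $\mathbb R_+^N$, and twice continuously differentiable in the interior. Suppose that $0\le\partial_if\le s_i$ and $x_i|\partial_{ii}f|\le\kappa s_i$, where $\kappa\ge1$.

To verify (2), take a limit point $w$ of $\nabla f(x+\varepsilon\mathbf 1)$ as $\varepsilon\downarrow0$. It is a supergradient at $x$, and

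$$w_i\le f(x+e_i)-f(x)+\kappa s_i/(x_i+1).$$

This follows from Taylor's theorem if $x_i\ge1$, and from $w_i\le s_i$ if $x_i=0$. By (A1), a shift gains at least the sum of its members' individual gains, which gives (2). In particular, the constant elasticity of substitution (CES) functions $(\sum_i\alpha_ix_i^\rho)^{1/\rho}$ with $\alpha_i>0$ and $\rho<0$ have $\kappa=1-\rho$.

Sums of these examples also qualify, with their slacks added. A worker may therefore belong to many teams, and the employer need not know which teams exist. Condition (A2′) covers further cases, such as $\min_i\alpha_ix_i$ with unknown real proportions.

## 4. The Descending-Price Algorithm

For a price $\lambda\ge0$, define

$$g_\lambda(x)=f(x)-\lambda C(x),\qquad G(\lambda)=\max_xg_\lambda(x),$$

where the maximum ignores the budget. Fix a maximiser $y(\lambda)$ for each $\lambda$. By (1), we can take $y(1)=0$.

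The algorithm keeps a *ceiling* $a$, and aims to have already bought all of $y(a)$. It tries to lower the ceiling by a *step* $\delta$ by running a *stage* at price $\lambda=a-2\delta$. Its parameters are a number $R\in[1,B]$ and a function $m=m(\delta)\ge0$. Each stage uses

$$\eta=\frac{\delta}{100(1+m)},\qquad T=\frac{100(\ell+m)}{\delta}. \tag{3}$$

### 4.1. Worker Clocks

A stage has up to $\ell$ *rounds*, each lasting $T$ units of virtual time. Virtual time serves only to order the pulls. Arm $i$ has a *delay* $d_i$, reset to $\eta$ at the start of each round, and it waits $s_id_i$ units before its next pull. After a pull with cost $c$ and reward $X$, we set

$$d_i\leftarrow\max\big\{\eta/P,\ d_i\big(1-\eta(X-\lambda c+s_id_i)\big)\big\}. \tag{4}$$

The term $s_id_i$ is a bonus for rarely sampled arms. The floor $\eta/P$ stops an arm from building up credit that it could later waste.

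### 4.2. Price Adjustment

A stage is *interrupted* as soon as it has spent $R/\delta$. Its price may then be too low, so we halve the step. A stage that finishes all its rounds is *completed*. We then lower the ceiling and double the step, subject to $\delta\le a/4$. Hence $\lambda\ge a/2$ at all times.

**Algorithm 1** Descending-Price Algorithm

```
a = 1; δ = 1/4
while a > R/B do                                     {one stage}
    λ = a − 2δ; set η and T by (3)
    repeat ℓ times                                   {one round}
        enter every arm i, with d_i = η and due time t_i = s_i η
        while some arm in the round has t_i ≤ T do
            take such an arm i with the smallest t_i (ties by index)
            if x_i = L_i or λ c_i(x_i + 1) > s_i then
                remove i from this round
            else if c_i(x_i + 1) exceeds the unspent budget then
                STOP
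            else
                pull i; update d_i by (4); t_i = t_i + s_i d_i
                if this stage has spent at least R/δ then interrupt it
    if the stage was interrupted then δ = δ/2
    else a = a − δ; δ = min(2δ, a/4)
```

## 5. Performance Analysis

We first bound the regret of Algorithm 1 (Section 5.1). We then treat interchangeable candidates (Section 5.2) and give lower bounds (Section 5.3). All constants hidden by $O(\cdot)$ are absolute.

### 5.1. Regret Bounds with Complementary Workers

**Theorem 1.** *Assume (A1) and (A2). With $m=\kappa$ and $R=\min\{B,\sqrt{(1+\kappa)NB}\}$, the regret of Algorithm 1 is*

$$O\big(\ell^2\sqrt{(1+\kappa)NB}\big).$$

**Theorem 2.** *Assume (A1) and (A2′). With $m=4Nh/\delta$ and $R=\min\{B,\sqrt{NB}+h^{1/3}(NB)^{2/3}\}$, the regret of Algorithm 1 is*

$$O\big(\ell^2\big(\sqrt{NB}+h^{1/3}(NB)^{2/3}\big)\big).$$

We use the following standard concentration facts. If $X\in[0,1]$ has mean $p$, then $\mathbb Ee^{uX}\le\exp(p(e^u-1))$ for all real $u$. Consequently,

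$$\mathbb Ee^{u(p-X)}\le e^{u^2p/2}\quad(u\ge0),\qquad \mathbb Ee^{u(X-p)}\le e^{u^2p}\quad(0\le u\le1). \tag{5}$$

Ville's inequality states that a nonnegative supermartingale starting at 1 ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

When an arm of size $s$ and a round are fixed, we number the arm's pulls in that round by $n=1,2,\dots$. Pull $n$ has reward $X_n$, conditional mean $p_n$ and cost $c_n$, and $d_n$ is the delay in force before it. Its *surplus* is $q_n=p_n-\lambda c_n$. Both $p_n$ and $\lambda c_n$ lie in $[0,s]$, so $|q_n|\le s$.

Let $\theta=\sqrt{N/B}$, and let $\mathcal E$ be the event that both of the following hold.

- **(E1)** For every arm, round and $k$, we have $\sum_{n\le k}d_n(p_n-X_n)\le\sum_{n\le k}sd_n^2+\ell/2$.
- **(E2)** For every arm and any $k$ consecutive pulls of it, in any rounds, we have $\sum(X-p)\le\theta sk+\ell/\theta$.

We need five lemmas. The last two assume the hypotheses and parameters of Theorem 1 or Theorem 2.

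**Lemma 3.** *Suppose that the current state is $x$, and that each arm $i$ is later pulled at least $u_i$ more times. Select the next $u_i$ pulls of each arm $i$. Under (A1), their conditional means sum to at least $f(x+u)-f(x)$.*

**Lemma 4.** *The steps of all stages satisfy $\sum1/\delta\le84B/R$. Moreover, $\Pr(\mathcal E)\ge1-1/P$.*

**Lemma 5.** *For every arm and round, the following hold.*

*(a) We have $d_n\le\min\{1,\eta n\}$, $\ \sum_nsd_n\le T$ and $\sum_n|d_{n+1}-d_n|\le3\eta T$.*

*(b) On $\mathcal E$, we have $\sum_{n\le k}d_nq_n\le\ell$ for every $k$.*

*(c) Over any consecutive pulls, $\sum\big((\lambda-\delta)c_n-X_n\big)\le\eta^{-1}\ln(P/\eta)+T$.*

**Lemma 6.** *On $\mathcal E$, the current state $x$ and ceiling $a$ always satisfy $x\ge y(a)$.*

**Lemma 7.** *Let $M$ be the maximum of $m(\delta)$ over $\delta\ge R/(84B)$. On $\mathcal E$, the current state and ceiling always satisfy*

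$$G(a)-g_a(x)=O\big(\ell^2(R+N(1+M)B/R)\big).$$

**Proof of Lemma 3.** Starting from $x$, replay only the selected pulls, in their original order. At each of them, the pulled arm has the same count as in reality, and the other counts are no larger. By (A1), its mean in the replay is at most its real mean. The means in the replay sum to $f(x+u)-f(x)$. □

**Proof of Lemma 4.** Let stage $k$ have ceiling $a_k$ and step $\delta_k$, and put $w_k=1/\delta_k$. Then $w_1=4$.

If stage $k$ is interrupted, then $w_{k+1}=2w_k$ is at most $2/R$ times its spending. These terms sum to at most $2B/R$.

If stage $k$ is completed, then either $w_{k+1}=w_k/2$, or $w_{k+1}=4/a_{k+1}$ and $2\delta_k>(a_k-\delta_k)/4$. In the second case, $a_{k+1}<8a_k/9$. Every stage has a ceiling above $R/B$, so these second-case terms sum to at most $36B/R$.

Thus any partial sum $W$ of the $w_k$ satisfies $W\le4+38B/R+W/2$, which gives $W\le84B/R$.

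Since $w_k\ge4$, there are at most $21B\ell$ rounds. For one arm and one round, apply Ville's inequality and the first bound in (5), with the predictable choice $u=2d_n$. This shows that (E1) fails with probability at most $e^{-\ell}$. For one arm and one starting pull, the second bound with $u=\theta$ does the same for (E2). The total failure probability is at most $(21NB\ell+P)e^{-\ell}\le1/P$. □

**Proof of Lemma 5.** Put $Z_n=X_n-\lambda c_n+sd_n$.

(a) We have $Z_n\ge-s(1-d_n)$. Hence, if $d_n\le1$, then

$$d_{n+1}\le d_n+\eta sd_n(1-d_n)\le1 .$$

By induction, $d_n\le1$ and each increase is at most $\eta sd_n\le\eta$. This also gives $d_n\le\eta n$. The sum $\sum_nsd_n$ is the time of the last pull, so it is at most $T$. The increases therefore total at most $\eta T$, and the decreases total at most $d_1+\eta T\le2\eta T$.

(b) Since $1-\eta Z_n\ge0$, the update (4) gives $\eta d_nZ_n\le d_n-d_{n+1}+\eta/P$. As $d_1=\eta$ and $k\le P$, summing gives $\sum_{n\le k}d_nZ_n\le2$. Now

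$$d_nq_n=d_nZ_n+d_n(p_n-X_n)-sd_n^2 .$$

By (E1), the sum in (b) is at most $2+\ell/2\le\ell$.

(c) We have $|\eta Z_n|\le1/2$ and $Z_n^2\le2X_n+2s$. Therefore

$$\ln(d_{n+1}/d_n)\ge\ln(1-\eta Z_n)\ge-\eta Z_n-2\eta^2(X_n+s).$$

Sum over the given pulls, and put $A=\sum(\lambda c_n-X_n)$. The delays lie in $[\eta/P,1]$, so

$$A\le\eta^{-1}\ln(P/\eta)+T+2\eta\sum(X_n+s).$$

If $A<0$, the claim is trivial. Otherwise $\sum X_n\le\sum\lambda c_n\le\sum s$, and the last term is at most $4\eta\sum s\le\delta\sum c_n$. □

**Proof of Lemma 6.** The claim holds initially because $y(1)=0$. Consider a completed stage with price $\lambda$. Put $y=y(\lambda+\delta)$, which corresponds to the new ceiling, and write $g=g_\lambda$.

Fix one round of this stage. Let $x(t)$ be the state after all pulls at times up to $t$, and define

$$v(t)=(y-x(t))_+,\qquad\|v\|=\sum_is_iv_i .$$

Each $v_i(t)$ is nonincreasing. We will show that

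$$\|v(T)\|\le\|v(0)\|/2. \tag{6}$$

After $\ell$ rounds, this gives $\|v\|\le NB2^{-\ell}<\min_is_i$. Hence $v=0$, as required.

*Step 1: the missing work is profitable.* The function $g_{\lambda+\delta}$ is supermodular and is maximised at $y$. Thus

$$g_{\lambda+\delta}(x\vee y)-g_{\lambda+\delta}(x)\ge g_{\lambda+\delta}(y)-g_{\lambda+\delta}(x\wedge y)\ge0 .$$

Since $x(t)\vee y=x(t)+v(t)$ and costs are at least sizes, we obtain

$$g(x(t)+v(t))-g(x(t))\ge\delta\|v(t)\|. \tag{7}$$

If $y_i\ge1$, optimality of $y$ also gives $(\lambda+\delta)c_i(y_i)\le s_i$. So an arm with $v_i(t)>0$ is not removed from the round. By Lemma 5(a), its pulls are at most $s_i$ time units apart.

*Step 2: no arm has a large surplus over time.* Let $q_{i,j}(t)$ be the surplus of the $j$-th pull of arm $i$ after time $t$. Let $I$ be an interval starting at 0 such that, for each $t\in I$, this pull takes place within the round. We claim that

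$$\int_Iq_{i,1}\,dt\le s_i\ell,\qquad\int_Iq_{i,j}\,dt\le s_i(\ell+m+3m\eta T)\quad\text{if }s_i(j-1)\le m. \tag{8}$$

The waiting period before pull $n$ has length $s_id_n$, and on it $q_{i,j}(t)=q_{n+j-1}$. The integral is therefore $s_i$ times a convex combination of two consecutive sums of the form $\sum_{n\le k}d_nq_{n+j-1}$. For $j=1$, Lemma 5(b) applies directly. In general,

$$\sum_{n\le k}d_nq_{n+j-1}=\sum_{n\le k+j-1}d_nq_n-\sum_{n<j}d_nq_n+\sum_{n\le k}(d_n-d_{n+j-1})q_{n+j-1}.$$

By Lemma 5(a) and (b), the three terms contribute at most $\ell$, $\ s_i(j-1)$ and $s_i(j-1)\cdot3\eta T$. This proves (8).

*Step 3: proof of (6) under (A2).* Costs are nondecreasing, so (2) also holds with $g$ in place of $f$. For $t\le T/2$, every arm with $v_i(t)>0$ is pulled again within the round. Apply Lemma 3 to each shift $\chi_k$ of $v(t)$. With (7), this gives

$$\delta\|v(t)\|\le\sum_iv_i(t)\Big(q_{i,1}(t)+\frac{ms_i}{x_i(t)+1}\Big). \tag{9}$$

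On $[0,T/2]$, the function $v_i$ is a sum of $v_i(0)$ indicators of intervals $I$ starting at 0. For each such interval, Lemma 5(a) gives

$$\int_I\frac{dt}{x_i(t)+1}\le\sum_n\frac{s_id_n}{n}\le\sum_{n\le1/\eta}\eta+\eta\sum_{n>1/\eta}s_id_n\le1+\eta T .$$

Integrating (9) over $[0,T/2]$, and using (8) and (3), we get

$$\frac{\delta T}{2}\|v(T)\|\le\|v(0)\|(\ell+m+m\eta T)\le\frac{\delta T}{50}\|v(0)\| .$$

This implies (6).

*Step 4: proof of (6) under (A2′).* Suppose that (6) fails. Then $\|v(t)\|>\|v(0)\|/2>0$ throughout the round. Put

$$D=\max\{1,\|v(0)\|/m\},\qquad u(t)=\lceil v(t)/D\rceil\le v(t).$$

Each $u_i(t)$ is nonincreasing, and $s_i(u_i(t)-1)\le m$. Also $\|u(0)\|\le2\|v(0)\|/D$. Indeed, rounding occurs only if $D>1$, and then it adds at most $Nh\le m=\|v(0)\|/D$.

Interpolate each arm's cumulative cost linearly, so that $g$ is concave on the real box. By (7),

$$g(x(t)+v(t)/D)-g(x(t))\ge\delta\|v(0)\|/(2D).$$

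If $D>1$, rounding up does not lower $f$. It raises $\lambda C$ by at most $Nh=\delta m/4=\delta\|v(0)\|/(4D)$. In either case,

$$g(x(t)+u(t))-g(x(t))\ge\delta\|v(0)\|/(4D).$$

For $t\le T/2$, the next $u_i(t)$ pulls of arm $i$ occur by time $t+m+1\le T$. Lemma 3 therefore gives

$$\frac{\delta\|v(0)\|}{4D}\le\sum_i\sum_{j\le u_i(t)}q_{i,j}(t).$$

For each $i$ and $j$, the times with $u_i(t)\ge j$ form an interval starting at 0. Integrating over $[0,T/2]$, and using (8) and (3), we get

$$\frac{\delta T\|v(0)\|}{8D}\le\|u(0)\|(\ell+m+3m\eta T)\le\frac{2\|v(0)\|}{D}\cdot\frac{4\delta T}{100}.$$

This is a contradiction, because $1/8>8/100$. □

**Proof of Lemma 7.** The left-hand side is at most $2NB$, so we may assume that $M\le P$. By Lemma 4, every step is at least $R/(84B)$. Hence $m\le M$ and $\ln(P/\eta)=O(\ell)$ in every stage.

Write $\hat a$ for the current ceiling, and put $y=y(\hat a)$. By Lemma 6, the current state satisfies $x\ge y$. Call a pull of arm $i$ *excess* if it comes after the first $y_i$. Lemma 3, applied from the initial state with $u=y$, gives

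$$G(\hat a)-g_{\hat a}(x)\le\sum_{\text{excess}}(\hat ac-p).$$

For a pull made in a stage with ceiling $a$ and step $\delta$, we have

$$\hat ac-p=(X-p)+\big((\lambda-\delta)c-X\big)+(\hat a-a+3\delta)c. \tag{10}$$

We bound the three parts in turn.

The excess pulls of each arm are consecutive. By (E2), the first parts sum to at most $\theta B+N\ell/\theta=O(\ell\sqrt{NB})$. This is within the claimed bound, since $\sqrt{NB}\le R+NB/R$.

By Lemma 5(c), the second parts contribute $O(\ell(1+M)/\delta)$ per arm and round. A stage has $N$ arms and at most $\ell$ rounds. By Lemma 4, the total is $O(\ell^2N(1+M)B/R)$.

The third part is positive only in *close* stages, meaning those with $a-\hat a<3\delta$. A pull costs at most $1/\lambda\le2/a$, so a stage spends at most $R/\delta+2/a\le(R+1)/\delta$. Since $\hat a\le a$, each close stage contributes at most $3(R+1)$.

It remains to show that there are $O(\ell^2)$ close stages. Group the stages into blocks with a common ceiling. Within a block the step halves each time, so a block has $O(\ell)$ stages.

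Consider a block, other than the first, that contains a close stage. Let $a'$ be its ceiling, reached from $a'+\delta$ by a completed stage with step $\delta$. All steps in the block are at most $2\delta$, so $a'-\hat a<6\delta$. That completed stage therefore multiplied the distance from the ceiling to $\hat a$ by less than $6/7$. Before it did so, this distance was between $1/(84B)$ and 1. The distance never increases, so there are $O(\ell)$ such blocks. □

**Proof of Theorems 1 and 2.** If $R=B$, both bounds are trivial, so assume that $R<B$. Let $x$ and $a$ be the final state and ceiling. Any $y$ with $C(y)\le B$ satisfies $f(y)\le aB+G(a)$. Hence

$$f(y)-f(x)\le a(B-C(x))+G(a)-g_a(x). \tag{11}$$

The algorithm ends either with $a\le R/B$, or when it cannot afford a pull that costs at most $2/a$. So $a(B-C(x))\le R+2$.

On $\mathcal E$, Lemma 7 bounds the rest of (11). In Theorem 1, we have $M=\kappa$ and $N(1+M)B/R=R$. In Theorem 2, we have $M=336NhB/R$, and

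$$N(1+M)B/R=NB/R+336\,hN^2B^2/R^2=O(R).$$

Thus the loss on $\mathcal E$ is $O(\ell^2R)$. The complement of $\mathcal E$ contributes at most $B/P\le1$ in expectation. □

Lemma 7 holds at every moment. Replacing $B$ by $C(x)$ in (11) shows that, on $\mathcal E$, the allocation is always within $O(\ell^2R)$ of the best one for the money spent so far.

### 5.2. Regret Bounds with Interchangeable Candidates

Two applicants for the same job are substitutes, which (A1) does not allow. We now combine substitution within roles with complementarity between them.

The $N$ workers are partitioned into $K$ known roles. Worker $i$ has a constant cost $c_i\ge1$, a limit $L_i\le B$ and an unknown success probability $\mu_i$. Tasks succeed independently, and the employer sees whether they do.

The utility is $f(z)$, where $z_k$ counts the successes in role $k$. The unknown function $f$ has $f(0)=0$ and marginal gains in $[0,1]$. It satisfies (A1) and (A2) on $\mathbb Z_+^K$ with unit sizes. Each success comes with a reward in $[0,1]$. Given the past and all task outcomes, the mean of this reward is the marginal gain of $f$. Here $P=\lceil NB\rceil$.

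**Theorem 8.** *In this model, there is an algorithm whose expected utility is within $O(\ell^2\sqrt{(1+\kappa)NB})$ of that of any policy that knows $f$ and all the $\mu_i$.*

**Proof of Theorem 8.** Take the parameters of Theorem 1. As before, we may assume that $R<B$.

Draw all task outcomes in advance, and let $S_i(n)$ count the successes among the first $n$ tasks of worker $i$. By Hoeffding's inequality, with probability at least $1-1/P$,

$$|S_i(n)-\mu_in|\le\sqrt{n\ell}\qquad\text{for all }i\text{ and }n\le L_i. \tag{12}$$

We use upper confidence bounds as in [2]. Put $U_i(0)=1$ and

$$U_i(n)=\min\big\{U_i(n-1),\ S_i(n)/n+\sqrt{\ell/n}\big\}.$$

Under (12), we have $\mu_i\le U_i(n)\le\mu_i+2\sqrt{\ell/n}$. Give the $n$-th task of worker $i$ the *tariff* $\gamma=c_i/U_i(n-1)$. The tariff is at least 1, nondecreasing in $n$, and known before the task is performed.

*The reduction.* Order the tasks of each role by repeatedly taking the available task of lowest tariff, with ties broken by worker index. Regard the role as an arm. Its $j$-th pull is its $j$-th success in this order, and the cost of that pull is the tariff of the successful task.

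Add arms with limit zero until there are $N$ arms. Conditional on the task outcomes, this is an instance of Section 3.1 with unit sizes and budget $B$. We call its cost function $C$ the *nominal* cost.

We simulate Algorithm 1 on this instance. When a role is due at price $\lambda$, we perform its tasks in order until one succeeds. Before each task, we make two checks.

- If no task remains, or the next tariff has $\lambda\gamma>1$, the role is removed from the round.
- Otherwise, we halt if $\gamma$ exceeds the unspent nominal budget or $c_i$ exceeds the unspent real budget.

Until it halts, this procedure makes the same pulls as Algorithm 1. Lemma 7 therefore applies to its final state $z$ and ceiling $a$.

*The unspent nominal budget.* If the procedure ends because $a\le R/B$, or because of the nominal budget, then $a(B-C(z))\le R+2$ as before. Otherwise the unspent real budget is less than $c_i\le\gamma\le2/a$.

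Real spending minus nominal spending equals $\sum\gamma(U-Q)$. The sum is over performed tasks, $U$ is the bound used in the tariff, and $Q$ indicates success. Along the $n_i$ tasks of worker $i$, the weights $a\gamma$ are nondecreasing and lie in $[0,2]$. Under (12), every suffix sum of $U-Q$ over these tasks is at most $7\sqrt{n_i\ell}$. Summation by parts, together with $\sum_in_i\le B$, gives

$$a(B-C(z))\le2+14\sum_i\sqrt{n_i\ell}\le2+14\sqrt{NB\ell}.$$

*The comparison.* Suppose that another policy, facing the same outcomes, buys $n_i^*$ tasks from worker $i$ and obtains the success vector $z^*$. Keep only $\min\{S_i(n_i^*),\lfloor\mu_in_i^*\rfloor\}$ of the successes of worker $i$, and call the resulting vector $z'$.

Under (12), this discards at most $\sqrt{NB\ell}+N$ successes. Each kept success of worker $i$ has tariff at most $c_i/\mu_i$, so the kept tariffs total at most $B$. The first $j$ successes of a role are its $j$ cheapest, and hence $C(z')\le B$. It follows that

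$$f(z^*)-f(z)\le\sqrt{NB\ell}+N+a(B-C(z))+G(a)-g_a(z).$$

This is $O(\ell^2R)$ when (12) and $\mathcal E$ hold. Their failure contributes at most $2B/P$ in expectation. □

### 5.3. Lower Bounds

Part (a) below uses the standard argument of [3]. Part (b) follows the non-learnability argument for rising bandits in [11].

**Proposition 9.** *(a) Let $s_i=c_i(n)=h$ and $L_i=B/h$, an integer. Every algorithm has regret at least $\sqrt{NB}/32$ for some additive utility.*

*(b) With two arms, unit costs and no noise, every algorithm has regret $\Omega(B)$ for some supermodular utility satisfying (1).*

*(c) The same holds for some nondecreasing concave utility satisfying (1).*

**Proof of Proposition 9.** (a) Give all arms Bernoulli rewards of mean $h/2$. Some arm is then pulled at most $B/(hN)$ times in expectation. Raise its mean to $h(1/2+\varepsilon)$, where $\varepsilon=\sqrt{N/B}/8$.

The Kullback–Leibler divergence is at most $8h\varepsilon^2$ per pull of this arm, and hence at most $1/8$ in total. By Pinsker's inequality, the arm's expected share of the budget is now at most $1/N+1/4\le3/4$. The regret is therefore at least $\varepsilon B/4$.

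In (b) and (c), let $L_1=L_2=B$ be an integer, and fix the algorithm's random choices. We give two utilities on one of which it loses $\Omega(B)$. Averaging over the random choices then proves the claim.

(b) Take $f_1=x_1/4$ and $f_2=f_1+(x_2-B/2)_+$. If the algorithm reaches $x_2>B/2$ on $f_1$, it loses at least $B/8$ there. Otherwise it behaves identically on $f_2$, where it loses at least $B/4$.

(c) Take $f_1=x_1+0.6x_2$ and $f_2=\min\{f_1,\ B/2+0.3x_2\}$. Their optima are $B$ and at least $5B/7-1$. The algorithm behaves identically on both until it first reaches a state with $x_1+0.3x_2>B/2$.

If it never reaches one, or reaches one with $x_2\ge B/4$, it earns at most $0.9B$ on $f_1$. Otherwise $x_1>0.425B$ in that state. The final value of $x_2$ is then below $0.575B$, and the algorithm earns at most $0.6725B$ on $f_2$. □

## 6. Conclusions and Future Work

We studied expert crowdsourcing in which workers complement each other in an unknown way. Under the discrete concavity condition (A2) with bounded slack, the minimax regret is $\sqrt{NB}$ up to logarithmic factors, as it is for independent workers. The same rate holds for all nondecreasing, concave, supermodular utilities when tasks are sufficiently small. Under (A2), it also holds when candidates compete within known roles and their successes are observed.

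Several questions remain. For tasks of unit size and utilities that satisfy only (A1) and (A2′), our bound is $\tilde O((NB)^{2/3})$, and we do not know whether $\tilde O(\sqrt{NB})$ is attainable. Our treatment of substitutes needs known roles and observed successes. Finally, the analysis is theoretical and its constants are not optimised, so the algorithm would need tuning and evaluation before use on real projects.
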